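# Localized covariance estimation: The limits of log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common priors for Bayesian covariance localization, including the inverse Wishart and quadratically constrained priors, are log-concave in the precision matrix. We study the best accuracy available to any such prior. The data are $n$ Gaussian samples on a grid of $d\ge n$ points, with $n$ large. The covariance has norm at most one, a known finite range, and smallest eigenvalue at least $n^{-2/5}$. We measure the worst-case spectral norm error of the maximum a posteriori estimator. Up to logarithmic factors, there are three findings:

(i) every log-concave prior has error at least $n^{-2/5}$ on a line and $n^{-1/3}$ in two or more dimensions, even when an oracle selects the best of $e^{cd}$ priors;

(ii) when $d$ is polynomial in $n$, an explicit log-concave prior attains these rates on the line and in the plane, and so does an ordinary Schur product estimator;

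(iii) when $d$ is polynomial in $n$, some prior that is not log-concave attains $n^{-1/2}$.

We also determine how the rates on the line and in the plane depend on the condition number.

## 1. Introduction

Numerical weather prediction requires covariance estimates for fields with far more grid points than ensemble members. The standard remedy is localization, in which the sample covariance is multiplied entrywise by a taper. Experiments show that this simple method is hard to beat [11].

Webber and Morzfeld [20] examined localization from a Bayesian point of view. They identified the hybrid estimator with an inverse Wishart prior. They also introduced a quadratically constrained (QC) prior, whose estimator approaches a Schur product under strong penalization. Their analysis led them to suggest that better estimators could come from penalizing conditional correlations, that is, the entries of the precision matrix.

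Both of their priors are log-concave functions of the precision matrix. So is the prior behind the graphical lasso [9]. We therefore ask: *How far can localization be improved by designing and tuning a log-concave prior?*

We answer this question for covariances of bounded norm and known finite range, with error measured in the spectral norm, which controls the error of an ensemble Kalman update [1]. Log-concavity costs a power of the condition number, up to a saturation point. In one and two spatial dimensions we find the cost up to logarithmic factors, provided $d$ is polynomial in $n$. In higher dimensions we prove a lower bound.

The closest earlier lower bounds concern regression. They cover broad classes of convex penalties [3, 6, 17] or coordinate-separable penalties [21]. For precision matrices, failures of the particular $\ell_1$ penalty are documented in [13]. Optimal rates for tapering are classical [4, 5], and Bayesian procedures for banded covariances have been obtained by post-processing a posterior [15]. We know of no published lower bound for all convex precision penalties when the covariance has a known sparsity pattern.

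The results have three uses. First, they apply to all log-concave priors at once, without symmetry or separability assumptions. Second, they survive tuning over an exponentially large set of candidates. Last, they give a new justification for Schur products: on ill-conditioned problems in one or two dimensions, a smooth taper already has the best worst-case exponent available to a log-concave prior.

Section 2 reviews the estimators, and Section 3 describes the results. Section 4 presents the covariance matrices behind the lower bound. Section 5 contains the formal statements and proofs, and Section 6 concludes.

We write $\lVert A\rVert$ for the spectral norm, $\lVert A\rVert_F$ for the Frobenius norm, $|A|$ for the determinant, and $\langle A,B\rangle=\operatorname{tr}(AB)$. The principal submatrix on an index set $I$ is $A_I$, and square brackets denote padding by zeros. The relation $\pm A\preceq B$ means $-B\preceq A\preceq B$. Positive constants $c,C$ may change between occurrences and depend only on the spatial dimension $D$ and the range $r$ defined below.

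## 2. A short review of localized estimators

The grid is $\{1,\dots,g\}^D$, with $d=g^D$ points. We observe independent samples $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$, collect them in a $d\times n$ matrix $X$, and set $S=XX^T/n$. We fix a range $r\ge1$ and assume that $\Sigma$ belongs to

$$
\mathcal C(\kappa)=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I,\quad \Sigma_{ij}=0\text{ if }\lVert i-j\rVert_\infty>r\}.
$$

The value $\kappa=\infty$ is allowed.

### 2.1. Schur product estimators

A Schur product estimator has the form $S\circ L$. The hard cutoff $L^{\rm cut}$ equals one at distances up to $r$ and zero elsewhere. It is generally indefinite.

A positive semidefinite taper is obtained by self-convolution, as in [10]:

$$
L^\ell_{ij}=\sum_{y\in\mathbb Z^D}\chi(i-y)\chi(j-y),\qquad
\chi(y)\propto\prod_{\mu=1}^D\Bigl(1-\frac{|y_\mu|}{\ell}\Bigr)_+,\qquad \sum_y\chi(y)^2=1.
$$

### 2.2. Log-concave priors

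Write the prior as $p(\Sigma)\propto\exp(-\frac n2f(K))$, where $K=\Sigma^{-1}$. The maximum a posteriori (MAP) estimator is $\hat\Sigma=\hat K^{-1}$, where

$$
\hat K=\operatorname*{arg\,min}_{K\succ0}\ \langle S,K\rangle-\log|K|+f(K). \tag{2.1}
$$

We call the prior *log-concave* if $f$ is convex and lower semicontinuous. The prior may be improper and may depend on $n,d,\kappa$. Hard constraints, where $f=+\infty$, are allowed. The minimizer is unique when it exists, and we count nonexistence as a failure.

The inverse Wishart prior has $f(K)\propto\langle\Sigma^{\rm prior},K\rangle-\log|K|$. The QC prior has $f(K)\propto\sum_{ij}\Theta_{ij}K_{ij}^2$ with $\Theta_{ij}\ge0$. Both are log-concave.

### 2.3. Tuning

In practice, one computes estimates for many parameter values and selects among them. We allow the most favorable selection rule, an oracle that knows $\Sigma$ and picks the closest estimate. A lower bound for the oracle also applies to cross-validation, or any other rule, over the same finite list.

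## 3. The accuracy of Bayesian localization

The results are expressed through an effective condition number $\kappa_*$ and a rate $\rho$:

$$
\begin{aligned}
D=1:&\qquad \kappa_*=\min\{\kappa,n^{2/5}\},&\rho&=\kappa_*^{1/4}n^{-1/2},\\
D\ge2:&\qquad \kappa_*=\min\{\kappa,n^{1/3}\},&\rho&=\kappa_*^{1/2}n^{-1/2}.
\end{aligned}
$$

Note that $\rho\le1/\kappa_*$, with equality whenever $\kappa_*<\kappa$.

### 3.1. A barrier for every log-concave prior

Suppose $d\ge n$, and suppose $n$ and $\kappa$ exceed a constant. Proposition 5.1 shows that every log-concave prior has worst-case error at least $c\rho$, or $c\rho/\sqrt{\log n}$ when $D=2$. On a suitable random covariance, the probability of doing better is exponentially small in $d$. This is why tuning does not help.

The proof uses only one property of the estimator, the standard monotonicity of subgradients. Let $\hat K,\hat K'$ solve (2.1) for $S,S'$. Move from $\hat K$ toward $\hat K'$, bound $f$ by its chord, and differentiate at the starting point. This gives

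$$
\langle S-\hat\Sigma,\hat K'-\hat K\rangle+f(\hat K')-f(\hat K)\ge0.
$$

Exchanging the two data sets and adding yields

$$
\bigl\langle(\hat\Sigma'-S')-(\hat\Sigma-S),\ \hat K'-\hat K\bigr\rangle\ge0. \tag{3.1}
$$

### 3.2. A log-concave prior that reaches the barrier

Partition the grid into cubical cells $B_1,B_2,\dots$ of side $m$, truncating the last cell in each direction. Let $E_j$ be the union of the earlier cells that touch $B_j$, including at corners, and let $F_j=E_j\cup B_j$. For $H\succ0$, the block Vecchia approximation [18] to $H^{-1}$ is

$$
V(H)=\sum_j\bigl([(H_{F_j})^{-1}]-[(H_{E_j})^{-1}]\bigr).
$$

Estimators of this type are well known [4, 8, 14], and they solve problems that are convex in a Cholesky factor. To obtain convexity in $K$ itself, we define

$$
f(K)=\delta\operatorname{tr}K+\min\Bigl\{-\gamma\sum_j\log|(A_j)_{B_j}|:\ K=\sum_jA_j\Bigr\}. \tag{3.2}
$$

Here $\delta,\gamma>0$, and each $A_j\succeq0$ is supported on $F_j\times F_j$. We set $f=+\infty$ if there is no such decomposition. The function $f$ is convex because it is a partial minimum of a jointly convex function. It is lower semicontinuous because $0\preceq A_j\preceq K$ makes the decompositions compact.

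Proposition 5.2 shows that, for $D\le2$ and suitable parameters, the MAP estimator has a closed form with high probability:

$$
\hat\Sigma=\frac{V(S+\delta I)^{-1}}{1+\gamma}. \tag{3.3}
$$

When $d$ is polynomial in $n$, its error is at most $\rho$ times a logarithmic factor.

### 3.3. Crossing the barrier

The hard cutoff has error $C\sqrt{\log d/n}$, regardless of the condition number (Proposition 5.3). For $2\le\kappa\le c\sqrt{n/\log d}$, some proper prior gives a MAP estimator with the same rate (Proposition 5.4). Thus the barrier is a consequence of log-concavity.

The table lists worst-case errors for $\kappa=n^{2/5}$ and $d\ge n$ polynomial in $n$, omitting constants and logarithms.

| Estimator | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Best log-concave prior, with or without tuning | $n^{-2/5}$ | $n^{-1/3}$ | at least $n^{-1/3}$ |
| Smooth taper (upper bound) | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-2/(D+4)}$ |
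| Hard cutoff, or best unrestricted prior | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The last row cannot be improved, since estimating a single variance already costs $n^{-1/2}$.

## 4. An explicit illustration

Fix a large integer $m\le g$ and a number $0<\tau\le1/2$. Place $h=\lfloor g/m\rfloor^D$ disjoint cubes in the grid, each with $w=m^D$ points, and call them *windows*. Then $2^{-D}d\le hw\le d$.

Define a block diagonal matrix $\Lambda$ as follows. On each window, it is the nearest-neighbor graph Laplacian of that window divided by $8D$. Each remaining point has diagonal entry $1/2$. Thus $0\preceq\Lambda\preceq I/2$.

In each window, choose $2u$ pairwise nonadjacent interior points, where $u=\lfloor(m-2)^D/4\rfloor\ge w/8$. Let $\mathcal U$ be the set of all chosen points. For $T\subseteq\mathcal U$, let $J_T$ be the diagonal matrix that reverses the signs on $T$, and set

$$
\Sigma_T=J_T(\Lambda+\tau I)J_T\in\mathcal C(1/\tau). \tag{4.1}
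$$

On a line, the interior variances are $1/4+\tau$ and the neighboring covariances are $\pm1/8$. Up to signs, the field is a finite difference of white noise plus a small independent error. In each window, its precision matrix has a large eigenvalue $1/\tau$, whose eigenvector is a sign pattern covering the whole window.

Informally, the difficulty is as follows. By chance, the sample variance along some other sign pattern is too small by about $\sqrt{w/n}$. An accurate estimator must correct this deficit. Another member of the family has a very large precision along that pattern, so (3.1) forces a comparable correction there too. But for that member there is almost no sampling error to correct. The estimator either commits an error of order $\sqrt{w/n}$ or fails to resolve the eigenvalue $\tau$.

## 5. Properties of the estimators

We use three standard concentration inequalities.

**(F1)** Let $A$ be a fixed symmetric matrix and $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$. By Bernstein's inequality for weighted chi-squared variables [19, Ch. 2], with probability at least $1-2e^{-t}$,

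$$
|\langle S-\Sigma,A\rangle|\le C\bigl(\lVert\tilde A\rVert_F\sqrt{t/n}+\lVert\tilde A\rVert\,t/n\bigr).
$$

**(F2)** If $|I|+t\le n$, then with probability at least $1-2e^{-t}$ [19, Thm. 4.6.1],

$$
\pm(S-\Sigma)_I\preceq C\sqrt{(|I|+t)/n}\ \Sigma_I.
$$

**(F3)** Suppose $\mathcal T$ contains at least a fraction $\alpha$ of the subsets of a set with at most $d$ elements. A uniformly random subset has Hamming distance greater than $s$ from $\mathcal T$ with probability at most $\alpha^{-1}e^{-s^2/d}$. This follows from the two tails of the bounded differences inequality [16].

**Proposition 5.1.** *There are constants $c,C$ with the following property. Let $d\ge n\ge C$ and $C\le\kappa\le\infty$. Put $\epsilon_0=c\rho$ if $D\ne2$, and $\epsilon_0=c\rho/\sqrt{\log n}$ if $D=2$. There is a finite family $\mathcal F\subset\mathcal C(\kappa)$ such that the MAP estimator of every log-concave prior satisfies*

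$$
\frac1{|\mathcal F|}\sum_{\Sigma\in\mathcal F}\mathbb P_\Sigma\bigl(\lVert\hat\Sigma-\Sigma\rVert\le\epsilon_0\bigr)\le e^{-2cd}.
$$

*Consequently, for any list of at most $e^{cd}$ log-concave priors, there is a $\Sigma\in\mathcal C(\kappa)$ for which, with probability at least $1-e^{-cd}$, none of the MAP estimators is within $\epsilon_0$ of $\Sigma$.*

*Proof.* The second assertion follows from the first by a union bound. For the first, we use the family (4.1) and two small constants $\theta,a$, to be chosen at the end. Unsubscripted constants in this proof do not depend on $\theta$ or $a$.

*Step 1: Parameters.* The eigenvalues of one window block of $\Lambda$ are

$$
\frac1{2D}\sum_{\mu=1}^D\sin^2\frac{\pi j_\mu}{2m}\ \ge\ \frac{\lVert j\rVert_2^2}{2Dm^2},\qquad j\in\{0,\dots,m-1\}^D.
$$

Let $\Gamma$ be the sum of the reciprocals of the nonzero eigenvalues. Then

$$
w\le\Gamma\le
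\begin{cases}Cm^2,&D=1,\\ Cm^2\log m,&D=2,\\ Cm^D,&D\ge3.\end{cases}
$$

Set $\tau=1/\kappa_*$, and take the largest $m$ for which the upper bound is at most $\theta\kappa_*$. This $m$ is large when $n$ and $\kappa$ are large. Also $w\le\kappa_*\le d$, so $m\le g$. We have

$$
\tau\Gamma\le\theta,\qquad \sqrt{w/n}\le\rho\le\tau\le\theta.
$$

Define

$$
\epsilon=\theta\sqrt{w/n},\qquad\beta=h\sqrt{w/n}.
$$

Maximality of $m$ gives $\epsilon\ge c_\theta\rho$ for $D\ne2$ and $\epsilon\ge c_\theta\rho/\sqrt{\log n}$ for $D=2$. It therefore suffices to treat the accuracy $\epsilon$.

Write $K_T=\Sigma_T^{-1}$. For a window $W$, put $v_W=\mathbf 1_W/\sqrt w$, and let $P=\sum_Wv_Wv_W^T$. Separating the eigenvalue $1/\tau$ from the others, and using $d\le Chw\le Ch\Gamma$, gives

$$
\lVert\tau K_T-J_TPJ_T\rVert_F\le C\theta\sqrt h,\qquad
\tau\operatorname{tr}K_T\le Ch,\qquad
\lVert\tau K_T\rVert_F\le C\sqrt h. \tag{5.1}
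$$

Suppose an estimate satisfies $\lVert\hat\Sigma-\Sigma_T\rVert\le\epsilon$. Since $\epsilon\le\theta\tau$, its inverse obeys

$$
\pm(\hat K-K_T)\preceq2\epsilon K_T^2,\qquad
\hat K\preceq2K_T,\qquad
\tau\lVert\hat K-K_T\rVert_F\le C\theta\sqrt h. \tag{5.2}
$$

The last bound uses (5.1) and the fact that $\pm A\preceq B$ implies $\lVert A\rVert_F\le\lVert B\rVert_F$.

We also record a form of (F1). If $\lVert\tilde A\rVert_F\le b\sqrt h$, $\lVert\tilde A\rVert\le6$, and $0<s\le3$, then

$$
|\langle S-\Sigma,A\rangle|\le C(b\sqrt s+\theta)\beta
\quad\text{except with probability }2e^{-sd}. \tag{5.3}
$$

Indeed, $\sqrt{hd/n}\le C\beta$ and $d/n\le C\theta\beta$.

*Step 2: A sign pattern with too little sample variance.* Draw $X$ with covariance $\Sigma_\emptyset$, and write $N=S-\Sigma_\emptyset$. Define

$$
R_T=\frac1w\sum_W\mathbf 1_{T\cap W}\mathbf 1_{T\cap W}^T.
$$

Using $X$ and independent coin flips, we construct a uniformly distributed set $T^*\subseteq\mathcal U$ such that

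$$
\langle N,R_{T^*}\rangle\le-c_0\beta
\quad\text{except with probability }Ce^{-c_0d}, \tag{5.4}
$$

where $c_0>0$ depends only on $D$. The construction adapts the argument for unbalancing lights [2, Sec. 2.5].

The points of $\mathcal U$ are nonadjacent and have variance $\sigma^2=1/4+\tau$. Hence the corresponding rows $y_i$ of $X/\sigma$ are independent standard Gaussian vectors in $\mathbb R^n$.

In each window, split the $2u$ chosen points into two halves. Include each point of the first half in $T^*$ by a fair coin flip, and let $z$ be the sum of the included rows. For $i$ in the second half, let $\xi_i$ be the component of $y_i$ along $z$, using a fixed direction if $z=0$. Include $i$ exactly when $\xi_i<0$. Given the first half, the $\xi_i$ are independent standard Gaussians, so $T^*$ is uniform.

Let $k_1,k_2$ be the numbers of included points in the two halves, and let $\zeta=\sum_i\max(-\xi_i,0)$. Decomposing along $z$ and its orthogonal complement gives

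$$
\Bigl\lVert\sum_{i\in T^*\cap W}y_i\Bigr\rVert^2=(\lVert z\rVert-\zeta)^2+k_2Y',\qquad \lVert z\rVert^2=k_1Y.
$$

Here $Y\sim\chi^2_n$ and $Y'\sim\chi^2_{n-1}$ are independent of $k_1,k_2$. Therefore

$$
\frac{wn}{\sigma^2}\langle N,R_{T^*}\rangle
=\sum_W\bigl(k_1(Y-n)+k_2(Y'-n)+\zeta^2-2\lVert z\rVert\zeta\bigr). \tag{5.5}
$$

The summands are independent. We compare their parts with $M=hu^{3/2}\sqrt n$.

Call a window good if $k_1\ge u/4$, $Y\ge n/4$, and $\zeta\ge u/4$. Since $\mathbb E\zeta=u/\sqrt{2\pi}$ and $n\ge u$, a window is bad with probability at most $3e^{-cu}$. For large $m$, at least half of the windows are good, except with probability $2^h(3e^{-cu})^{h/2}\le e^{-cd}$. In that case,

$$
\sum_W2\lVert z\rVert\zeta\ge M/16.
$$

Next, except with probability $e^{-cd}$,

$$
\sum_W\zeta^2\le u\sum_W\sum_i\xi_i^2\le2hu^2\le2\theta M.
$$

Last, condition on the counts $k_1,k_2\le u$. Bernstein's inequality bounds the first two terms in (5.5), summed over windows, by $C(u\sqrt{hnt}+ut)$, except with probability $4e^{-t}$. Taking $t$ to be a sufficiently small constant times $hu$ makes this bound at most $M/64$.

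For $\theta\le1/128$, the sum (5.5) is thus at most $-M/32$. This proves (5.4).

*Step 3: Conditioning on success.* Put $\alpha=e^{-ad}$, with $a\le\min(c_0,1)/2$. Suppose, for a contradiction, that the probability of accuracy $\epsilon$, averaged over $T$, is at least $2\alpha$. Let $\mathcal T$ consist of those $T$ for which this probability is at least $\alpha$. Then $\mathcal T$ contains at least a fraction $\alpha$ of all subsets of $\mathcal U$.

Conjugating the prior by a matrix $J_T$ preserves log-concavity and permutes the family. We may therefore assume $\emptyset\in\mathcal T$.

Draw $X$ with covariance $\Sigma_\emptyset$, conditioned on the estimator having accuracy $\epsilon$. Independently, for each $T\in\mathcal T$, draw $X_T$ with covariance $\Sigma_T$, conditioned in the same way. Conditioning one data set increases probabilities by a factor of at most $1/\alpha$. Every exceptional event below concerns one data set at a time and has probability at most $C\alpha^2$ before conditioning, hence at most $C\alpha$ afterward.

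Let $\hat K$, $N=S-\Sigma_\emptyset$, and $\Delta=\hat\Sigma-\Sigma_\emptyset$ belong to $X$. Define $\hat K_T,N_T,\Delta_T$ similarly for $X_T$.

Construct $T^*$ from $X$ as in Step 2, and let $T'$ be a nearest member of $\mathcal T$. Outside exceptional events, (5.4) holds and, by (F3),

$$
|T^*\triangle T'|\le2\sqrt a\,d.
$$

The choice of $T'$ is independent of the collection $(X_T)$.

*Step 4: An upper bound from convexity.* Applying (3.1) to $X$ and $X_{T'}$ gives

$$
-\langle N,\hat K_{T'}\rangle\le
\langle\Delta_{T'}-\Delta,\hat K_{T'}-\hat K\rangle
-\langle N,\hat K\rangle-\langle N_{T'},\hat K_{T'}\rangle+\langle N_{T'},\hat K\rangle. \tag{5.6}
$$

We multiply by $\tau$ and bound the four terms on the right.

By (5.1) and (5.2), the first is at most

$$
2\epsilon\tau(\operatorname{tr}\hat K_{T'}+\operatorname{tr}\hat K)\le C\epsilon h=C\theta\beta.
$$

For the second, $N$ is a difference of positive semidefinite matrices, so (5.2) gives

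$$
\begin{aligned}
\tau|\langle N,\hat K\rangle|
&\le|\langle N,\tau K_\emptyset\rangle|+2\epsilon\langle S+\Sigma_\emptyset,\tau K_\emptyset^2\rangle\\
&=|\langle N,\tau K_\emptyset\rangle|+4\epsilon\tau\operatorname{tr}K_\emptyset+2\epsilon\langle N,\tau K_\emptyset^2\rangle.
\end{aligned}
$$

Apply (5.3), with $s=2a$ and $b=C$, to $A=\tau K_\emptyset$ and $A=\tau K_\emptyset^2$. In the latter case $\tilde A=\tau K_\emptyset$. The second term is then at most $C(\sqrt a+\theta)\beta$.

The third term is handled identically, after conditioning on $T'$. For the fourth, condition on $X$ and $T'$, and apply (5.3) to the data $X_{T'}$ with $A=\tau\hat K$. Altogether, outside exceptional events,

$$
-\tau\langle N,\hat K_{T'}\rangle\le C(\sqrt a+\theta)\beta. \tag{5.7}
$$

*Step 5: A lower bound from the sign pattern.* Condition on the collection $(X_T)$. Consider any $T_1\subseteq\mathcal U$ and $T_2\in\mathcal T$ with $|T_1\triangle T_2|\le2\sqrt a\,d$, and put

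$$
A=\tau\hat K_{T_2}-4R_{T_1},\qquad \tilde A=\Sigma_\emptyset^{1/2}A\Sigma_\emptyset^{1/2}.
$$

Then $\lVert\tilde A\rVert\le6$. By (5.1) and (5.2), $\tau\hat K_{T_2}$ is within $C\theta\sqrt h$ of $J_{T_2}PJ_{T_2}$ in Frobenius norm.

For each window, define

$$
q=\Sigma_\emptyset^{1/2}J_{T_2}v_W,\qquad q'=2\Sigma_\emptyset^{1/2}\mathbf 1_{T_1\cap W}/\sqrt w.
$$

We have $J_{T_2}v_W=v_W-2\cdot\mathbf 1_{T_2\cap W}/\sqrt w$ and $\lVert\Sigma_\emptyset^{1/2}v_W\rVert=\sqrt\tau$. Hence

$$
\lVert qq^T-q'q'^T\rVert_F\le3\lVert q+q'\rVert\le3\sqrt\tau+6\sqrt{|(T_1\triangle T_2)\cap W|/w}.
$$

These matrices have disjoint supports for different windows. Summing their squared norms shows that

$$
\lVert\tilde A\rVert_F\le C(\sqrt\theta+a^{1/4})\sqrt h.
$$

Apply (5.3) with $s=3$ to all of the at most $4^d$ pairs $(T_1,T_2)$. The total failure probability before conditioning is at most $2e^{-d}\le2\alpha^2$. For the particular pair $(T^*,T')$, (5.4) now gives

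$$
-\tau\langle N,\hat K_{T'}\rangle\ge4c_0\beta-C(\sqrt\theta+a^{1/4})\beta. \tag{5.8}
$$

Choose $\theta$ and $a$ so small that (5.7) and (5.8) are incompatible. Both hold with probability at least $1-C\alpha$, which is positive for large $d$. This contradiction shows that the average success probability is below $2e^{-ad}$, and the proposition follows. ∎

**Proposition 5.2.** *Let $D\in\{1,2\}$, $1\le\kappa\le\infty$, and $C\le n\le d\le e^{cn}$. For sufficiently large constants $C_1$ and then $C_2$, use the prior (3.2) with*

$$
m=\lceil C_1\sqrt{\kappa_*}\log n\rceil,\qquad\delta=\rho,\qquad\gamma=C_2\sqrt{(m^D+\log d)/n}.
$$

*For every $\Sigma\in\mathcal C(\kappa)$, with probability at least $1-1/d$, the MAP estimator equals (3.3) and satisfies*

$$
\lVert\hat\Sigma-\Sigma\rVert\le C\Bigl(\rho(\log n)^{D/2}+\sqrt{\log d/n}\Bigr).
$$

*Proof.* Write $\bar\Sigma=\Sigma+\delta I$ and $H=S+\delta I$. The spectrum of $\bar\Sigma$, and of each of its principal submatrices, lies in $[1/\kappa_*,2]$.

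*Step 1: Bias.* We use polynomial approximation, as in [7]. Chebyshev polynomials give a polynomial $Q$ of degree $k$ such that

$$
|Q(x)-1/x|\le2\kappa_*\exp\bigl(-2k/\sqrt{2\kappa_*}\bigr),\qquad x\in[1/\kappa_*,2].
$$

For $k=\lfloor m/r\rfloor$ and large $C_1$, this error is at most $1/n$.

Let $I_j$ be the union of all cells preceding $B_j$. Each entry of

$$
[Q(\bar\Sigma_{I_j\cup B_j})]-[Q(\bar\Sigma_{I_j})]
$$

is a weighted sum over walks of at most $k$ steps that lie in $I_j\cup B_j$ and visit $B_j$. Such walks stay within distance $kr\le m$ of $B_j$, so they lie in $F_j$. We may therefore replace $I_j$ by $E_j$ in this expression. Telescoping gives

$$
Q(\bar\Sigma)=\sum_j\bigl([Q(\bar\Sigma_{F_j})]-[Q(\bar\Sigma_{E_j})]\bigr).
$$

Each point belongs to at most $3^D$ of the sets $F_j$. It follows that $\lVert V(\bar\Sigma)-\bar\Sigma^{-1}\rVert\le C/n$.

*Step 2: Sampling error.* By (F2) and a union bound, with probability at least $1-1/d$,

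$$
\pm(H-\bar\Sigma)_{F_j}\preceq\eta\bar\Sigma_{F_j}\quad\text{for all }j,\qquad
\eta=C\sqrt{(m^D+\log d)/n}.
$$

Our assumptions make $\eta$ small. Recall that $[(\bar\Sigma_I)^{-1}]$ increases in the semidefinite order as $I$ grows. Inverting the local bounds therefore gives

$$
\pm\bigl(V(H)-V(\bar\Sigma)\bigr)\preceq4\eta\sum_j[(\bar\Sigma_{F_j})^{-1}].
$$

Color the cells by their lattice coordinates modulo four. Sets $F_j$ of the same color are more than $r$ apart, so $\bar\Sigma$ is block diagonal on their union. Each color thus contributes at most $\bar\Sigma^{-1}$ to the sum. Combining this with Step 1 and inverting, we obtain

$$
\pm\bigl(V(H)^{-1}-\bar\Sigma\bigr)\preceq C\eta\bar\Sigma.
$$

This proves the stated error bound for the matrix $\hat\Sigma$ in (3.3). For large $C_2$, it also shows that

$$
\hat\Sigma_{E_j}\preceq H_{E_j}\quad\text{for all }j. \tag{5.9}
$$

*Step 3: Optimality.* Let $U_j$ have columns indexed by $B_j$. Its rows on $B_j$ form the identity, its rows on $E_j$ equal $-(H_{E_j})^{-1}H_{E_jB_j}$, and its other rows vanish. Put $\Omega_j=U_j^THU_j$. Block inversion gives

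$$
V(H)=\sum_jU_j\Omega_j^{-1}U_j^T=U\Omega^{-1}U^T,
$$

where $U$ is block unit upper triangular and $\Omega$ is block diagonal.

The matrix $V(H)^{-1}U=U^{-T}\Omega$ is block lower triangular. Consequently, both $V(H)^{-1}U_j$ and $HU_j$ vanish on the rows $E_j$ and equal $\Omega_j$ on the rows $B_j$.

The MAP problem is equivalent to minimizing the convex function

$$
\sum_j\langle H,A_j\rangle-\log\Bigl|\sum_jA_j\Bigr|-\gamma\sum_j\log|(A_j)_{B_j}|
$$

over the admissible $A_j\succeq0$. At $\hat A_j=(1+\gamma)U_j\Omega_j^{-1}U_j^T$, its gradient with respect to $A_j$ is

$$
Z_j=(H-\hat\Sigma)_{F_j}-\frac{\gamma}{1+\gamma}[\Omega_j],
$$

with $\Omega_j$ placed on $B_j\times B_j$. The preceding identities give $Z_jU_j=0$, where $U_j$ is restricted to the rows $F_j$.

Every vector on $F_j$ is the sum of a vector in the range of $U_j$ and a vector supported on $E_j$. Hence (5.9) implies $Z_j\succeq0$. It follows that

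$$
\langle Z_j,A_j-\hat A_j\rangle=\langle Z_j,A_j\rangle\ge0
$$

for every admissible $A_j$. Thus $(\hat A_j)$ is a minimizer, and (3.3) is the MAP estimator. ∎

The next bounds are standard in kind [4, 5]. We include the short proof for comparison.

**Proposition 5.3.** *Let $C\le n\le d\le e^{cn}$ and $\ell=\lceil n^{1/(D+4)}\rceil$. For every $\Sigma\in\mathcal C(\infty)$, with probability at least $1-d^{-4}$,*

$$
\lVert S\circ L^{\rm cut}-\Sigma\rVert\le C\sqrt{\log d/n},\qquad
\lVert S\circ L^\ell-\Sigma\rVert\le C\bigl(n^{-2/(D+4)}+\sqrt{\log d/n}\bigr).
$$

*Proof.* By (F1) and a union bound, all entries of $S-\Sigma$ are at most $C\sqrt{\log d/n}$ in absolute value. The hard cutoff retains at most $(2r+1)^D$ entries per row, which proves the first bound.

For $\lVert i-j\rVert_\infty\le r$,

$$
0\le1-L^\ell_{ij}=\frac12\sum_y\bigl(\chi(i-y)-\chi(j-y)\bigr)^2\le C\ell^{-2}.
$$

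Thus $\lVert\Sigma\circ L^\ell-\Sigma\rVert\le C\ell^{-2}$. Next, let $G_y$ be diagonal with entries $\chi(i-y)$. Then

$$
(S-\Sigma)\circ L^\ell=\sum_yG_y(S-\Sigma)G_y,\qquad\sum_yG_y^2=I.
$$

At most $Cd$ of the $G_y$ are nonzero, and each involves at most $(2\ell)^D$ points. By (F2), the norm of this sum is at most $C\sqrt{(\ell^D+\log d)/n}$. ∎

The last proof combines a minimax argument with Gribonval's observation, made for Gaussian denoising, that a posterior mean can be a MAP estimator for a different prior [12].

**Proposition 5.4.** *Let $d\ge n\ge C$ and $2\le\kappa\le c\sqrt{n/\log d}$. There is a proper prior density, depending on $n,d,\kappa$, whose MAP estimator is unique for every data set. For every $\Sigma\in\mathcal C(\kappa)$, it satisfies*

$$
\lVert\hat\Sigma-\Sigma\rVert\le C\sqrt{\log d/n}
$$

*with probability at least $1-1/d$.*

*Proof.* Let $\eta=C\sqrt{\log d/n}\ge n^{-1/2}$ be the first bound in Proposition 5.3. We may assume $4\eta\le1/\kappa$. Put $\mathcal K=\{K:I\preceq K\preceq\kappa I\}$, and define

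$$
\mathcal L(K,\Sigma)=\max\Bigl\{0,\ \lambda_{\max}\bigl(K-(\Sigma-2\eta I)^{-1}\bigr),\ \lambda_{\max}\bigl((\Sigma+2\eta I)^{-1}-K\bigr)\Bigr\}.
$$

On $\mathcal K\times\mathcal C(\kappa)$, this loss is continuous, convex in $K$, and at most $\kappa$. It vanishes when $\lVert K^{-1}-\Sigma\rVert\le2\eta$.

For a probability measure $\pi$ on matrices with $\Sigma^{-1}\in\mathcal K$, define a function of an arbitrary symmetric matrix $S$ by

$$
\Psi_\pi(S)=-\frac2n\log\int|\Sigma|^{-n/2}\exp\Bigl(-\frac n2\langle S,\Sigma^{-1}\rangle\Bigr)\,d\pi(\Sigma).
$$

It is smooth and concave. Its gradient lies in $\mathcal K$ and, at a sample covariance, is the posterior mean of the precision matrix. The risk

$$
\mathcal R_\pi(\Sigma)=\mathbb E_\Sigma\,\mathcal L(\nabla\Psi_\pi(S),\Sigma)
$$

is continuous on the compact set $\mathcal C(\kappa)$.

Suppose $\pi$ is supported on $\mathcal C(\kappa)$. Draw $\Sigma\sim\pi$, then the data, then a posterior sample $\Sigma'$. The pairs $(\Sigma,X)$ and $(\Sigma',X)$ have the same law. Except with probability $2d^{-4}$, both $\Sigma$ and $\Sigma'$ are therefore within $\eta$ of $S\circ L^{\rm cut}$. Jensen's inequality gives

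$$
\int\mathcal R_\pi\,d\pi\le\mathbb E\,\mathcal L(\Sigma'^{-1},\Sigma)\le2\kappa d^{-4}. \tag{5.10}
$$

Some finite convex combination of these risks is everywhere below $3\kappa d^{-4}$. Otherwise, their convex hull would miss the open convex set of continuous functions with maximum below $3\kappa d^{-4}$. The Hahn–Banach and Riesz theorems would then give a probability measure $\mu$ on $\mathcal C(\kappa)$ with $\int\mathcal R_\pi\,d\mu\ge3\kappa d^{-4}$ for every such $\pi$. Taking $\pi=\mu$ contradicts (5.10).

Form the corresponding convex combination of the $\Psi_\pi$. Mix in $\Psi_{\pi_0}$ with weight $d^{-4}$, where $\pi_0$ makes the precision uniform on $\mathcal K$, and call the result $\Psi$. Its Hessian is negative definite. By convexity of the loss, the risk of $\nabla\Psi$ is at most $4\kappa d^{-4}$ throughout $\mathcal C(\kappa)$.

Markov's inequality gives $\mathcal L(\nabla\Psi(S),\Sigma)\le\eta$, except with probability $4\kappa d^{-4}/\eta\le1/d$. On this event,

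$$
(1-2\eta)(\Sigma+2\eta I)^{-1}\preceq\nabla\Psi(S)\preceq(1+\eta)(\Sigma-2\eta I)^{-1}.
$$

Hence $\lVert\nabla\Psi(S)^{-1}-\Sigma\rVert\le C\eta$.

It remains to realize this estimator as a MAP estimator. Set

$$
\phi(K)=\sup_Y\{\Psi(Y)-\langle Y,K\rangle\},\qquad
p(\Sigma)\propto|\Sigma|^{n/2}\exp\Bigl(-\frac n2\phi(\Sigma^{-1})\Bigr),
$$

where $Y$ ranges over symmetric matrices. The function $\phi$ is at least $\Psi(0)$. It is infinite outside $\mathcal K$, because $\nabla\Psi$ takes values in that closed convex set. It is finite on the range of $\nabla\Psi$, which is open because the Hessian is nonsingular. Thus $p$ is bounded, has compact support and positive mass, and can be normalized.

The MAP precision minimizes $\langle S,K\rangle+\phi(K)$. This quantity is at least $\Psi(S)$, with equality exactly when $K=\nabla\Psi(S)$. ∎

## 6. Conclusions

For finite-range Gaussian covariances, log-concave priors pay for ill-conditioning, while a hard cutoff does not. When $\kappa\ge n^{2/5}$ and $d\ge n$ is polynomial in $n$, the best spectral norm rates for these priors are $n^{-2/5}$ on a line and $n^{-1/3}$ in the plane, up to logarithms. A smooth Schur product already attains both rates. Neither redesigning the QC penalty within the convex class nor tuning over $e^{cd}$ candidates improves the exponents.

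These are worst-case statements, so they leave room for precision penalties to excel on Markov fields. The lower bound does not address Frobenius error, posterior means, or penalties that are convex only in a Cholesky factor.

Two questions remain open. For $D\ge3$, we have not shown that the lower bound is attained. Also, the prior in Proposition 5.4 is not explicit and requires $\kappa\le c\sqrt{n/\log d}$. A computable prior with the same accuracy for every condition number would give a Bayesian counterpart to the hard cutoff.
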